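\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\win}{\mathrm{in}}
\newcommand{\wout}{\mathrm{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[The sample complexity of equilibria]{The sample complexity of equilibria:\\ from stochastic convex optimization to games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex Lipschitz loss can be minimized over the Euclidean ball from a number of examples that is independent of the dimension $d$. Even without convexity, a stationary point of a smooth loss can be found in this way. We ask what happens when several learners interact:
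\begin{quote}
\emph{how many examples does the best algorithm need in order to find an approximate equilibrium of the population losses?}
\end{quote}
The answer is linear in $d$, even for algorithms that see each sampled loss in full and have unlimited running time. For two players with bounded convex Lipschitz losses, accuracy $\eps$ requires $\Omega(d/\eps)$ examples. The same bound holds for smooth min-max optimization over a product domain, which separates min-max optimization from minimization statistically. For $N$ players with two actions each, a Nash equilibrium of small constant accuracy takes $\Theta(N)$ examples, exponentially more than a correlated equilibrium.

These results follow from a lower bound for stochastic fixed point problems. Under variance $\sigma^2$ and Lipschitz constant $L$, we show that their sample complexity is $\Theta\big(\frac{\sigma^2}{\eps^2}(d\ln\frac L\eps+\ln\frac1\delta)\big)$ in every norm, where $\delta$ is the failure probability. Finding one equilibrium is thus as hard as estimating the whole problem uniformly.
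\end{abstract}

\maketitle

\section{Introduction}

Stochastic convex optimization (SCO) is the standard example of learning with fewer examples than parameters. Estimating the population loss uniformly over the Euclidean ball in $\R^d$ takes a sample of size proportional to $d$. Yet $O(1/\eps^2)$ examples suffice to minimize it~\cite{SSSS}.

Whether an algorithm enjoys this saving is a delicate matter. Feldman~\cite{Fel} showed that an empirical risk minimizer (ERM) may need $\Omega(\frac d\eps+\frac1{\eps^2})$ examples. Carmon, Livni and Yehudayoff~\cite{CLY} proved that this is the worst case up to logarithms, and extended their upper bound to all norms. Burla and Livni~\cite{BL} found instances of linear dimension on which all ERMs fail. In these Euclidean results, the dependence on $d$ can be removed by changing the algorithm.

The saving is not confined to convex minimization. Stochastic gradient methods find stationary points of smooth non-convex losses from a dimension-free number of examples~\cite{GL,RSPS}. They do the same for convex-concave games and monotone variational inequalities~\cite{JNT}. All of these tasks are special cases of one equilibrium problem, in which a solution exists by Brouwer's theorem and a proposed solution can be tested with few examples. The general problem includes Nash equilibria of convex games and the min-max problems of adversarial training. For it, the standard guarantees come from covering arguments and grow with $d$ (see e.g.~\cite{Xu}). This raises the question:
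\begin{center}
\emph{can equilibria be learned with fewer examples than parameters?}
\end{center}

Much is known about the \emph{computational} version of this question. Hirsch, Papadimitriou and Vavasis~\cite{HPV} proved that finding a fixed point takes exponentially many queries, and Rubinstein~\cite{Rub} made their construction robust in the Euclidean norm. Babichenko~\cite{Bab} derived query lower bounds for games with many players. Min-max optimization was shown to be hard under coupled constraints in~\cite{DSZ}, and recently under product constraints in~\cite{BC,BCCH}.

These results do not bound the number of examples. In statistical learning an example is an entire loss function, which may be inspected everywhere at no cost; see~\cite{FSSSSW} for this distinction. A noiseless instance is solved from one example, however many queries it takes. We are not aware of an earlier lower bound in this model that applies to all algorithms and exceeds the cost of testing a solution by a factor growing with $d$.

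\subsection{Our contribution}

We answer the question negatively. For two players who each face an ordinary SCO problem, \emph{every} algorithm needs
\[
\Omega\Big(\frac d\eps\Big)
\]
examples to find an $\eps$-Nash equilibrium. The term that describes the worst ERM for one learner~\cite{Fel,CLY} is therefore unavoidable for two.

The lower bound persists for smooth zero-sum games, with first-order equilibrium as the goal. At a small fixed accuracy, minimization takes $O(1)$ examples and min-max optimization takes $\Theta(d)$. It also holds for games with many players and two actions each.

For fixed point problems with bounded variance, we determine the sample complexity up to an absolute constant,\[
\Theta\Big(\frac{\sigma^2}{\eps^2}\Big(d\ln\frac L\eps+\ln\frac1\delta\Big)\Big),
\]
for all norms and all $d\ge4$. The upper bound estimates the map on a net. In contrast to SCO, learning here is no easier than uniform estimation.

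One question remains open. For bounded losses our bounds are tight in $d$, but they leave a gap between $\Omega(\frac d\eps+\frac1{\eps^2})$ and $\tilde O(\frac d{\eps^2})$.

\section{Formal Setup and Main Result}

A problem consists of a finite set $Z$ and, for each $z\in Z$, losses or a vector field. These are known to the learner. The learner receives $n$ i.i.d.\ examples from an unknown distribution $\D$ on $Z$, and its output is an arbitrary, possibly randomized, function of them. Capital letters denote population averages, as in $F=\E_{z\sim\D}f_z$.

A task \emph{requires $n_0$ examples} if every learner with $n\le n_0$ examples succeeds with probability at most $1/4$ for some admissible $\D$. The letters $c,C$ denote positive absolute constants whose values may change. The Euclidean unit ball in $\R^d$ is $\cB$.

We begin with the setting closest to SCO. One player chooses $x\in\cB$ and suffers $f^1_z(x,y)$. The other chooses $y\in\cB$ and suffers $f^2_z(x,y)$. The pair $(x,y)$ is an \emph{$\eps$-Nash equilibrium} if
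\[
F^1(x,y)\le\min_{x'\in\cB}F^1(x',y)+\eps
\qquad\text{and}\qquad
F^2(x,y)\le\min_{y'\in\cB}F^2(x,y')+\eps .
\]

\begin{theorem}\label{thm:convex}
For all $d\ge4$ and $0<\eps<c$, there are $1$-Lipschitz losses $f_z^1,f_z^2:\cB\times\cB\to[0,1]$, with $f^1_z$ convex in $x$ and $f^2_z$ convex in $y$, for which finding an $\eps$-Nash equilibrium requires $cd/\eps$ examples.
\end{theorem}

By comparison, $O(1/\eps^2)$ examples suffice to learn a best response to any fixed opponent, and hence to test any fixed pair.

\subsection{General norms}

Let $\|\cdot\|$ be a norm on $\R^d$ with unit ball $\cK$. A \emph{fixed point problem} is given by maps $g_z:\cK\to\R^d$. A distribution is \emph{$(L,\sigma)$-admissible} if $G=\E g_z$ is $L$-Lipschitz and, for all $x\in\cK$,
\[
x-G(x)\in\cK\qquad\text{and}\qquad \E\|g_z(x)-G(x)\|^2\le\sigma^2 .
\]
The map $x\mapsto x-G(x)$ then has a fixed point. The goal is to find $x\in\cK$ with $\|G(x)\|\le\eps$.

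\begin{theorem}\label{thm:general}
Let $\|\cdot\|$ be any norm on $\R^d$ with $d\ge4$. Let $0<\delta\le\frac14$ and $0<\eps<c\min\{1,L,\sigma\}$. In the worst case over fixed point problems, the number of examples needed to succeed with probability $1-\delta$ for all $(L,\sigma)$-admissible distributions is
\[
\Theta\Big(\frac{\sigma^2}{\eps^2}\Big(d\ln\frac L\eps+\ln\frac1\delta\Big)\Big).
\]
The hidden constants are absolute.
\end{theorem}

The theorem applies already for $L=C\eps$, when $x\mapsto x-G(x)$ is $(1+C\eps)$-Lipschitz. For $1$-Lipschitz maps of the Euclidean ball, the sample complexity is dimension-free~\cite{BrCo}. An expansion of order $\eps$ therefore brings back the full dependence on $d$.

\subsection{Zero-sum games and many players}

Let $X,Y\subseteq\cB$ be convex and compact. Suppose that $x\in X$ minimizes a smooth function $F(x,y)$ and $y\in Y$ maximizes it. The pair $(x,y)$ is an \emph{$\eps$-stationary equilibrium} if
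\[
\gap_F(x,y):=\max_{x'\in X}\ip{\nabla_xF(x,y)}{x-x'}+\max_{y'\in Y}\ip{\nabla_yF(x,y)}{y'-y}\le\eps .
\]
A pair with gap zero always exists, by Brouwer's theorem. When $Y$ is a single point, $O(1/\eps^4)$ examples suffice in every dimension~\cite{RSPS}. Call a function \emph{regular} if its absolute value, its Lipschitz constant and the Lipschitz constant of its gradient are at most $1$.

\begin{theorem}\label{thm:minmax}
For all $d\ge C$ and $0<\eps<c$, there are convex compact $X,Y\subseteq\cB$ and regular losses $f_z:X\times Y\to\R$ for which finding an $\eps$-stationary equilibrium requires $cd/\eps$ examples.

If we assume only that $F$ is regular and that $\E\|\nabla f_z-\nabla F\|_2^2\le1$ at every point, then the task may require $cd/\eps^2$ examples. In both cases, $O(d\ln(1/\eps)/\eps^2)$ examples suffice to succeed with probability $3/4$.
\end{theorem}

Finally, consider $N$ players with two actions each. An example is a complete table that gives every player a loss in $[-1,1]$ at each of the $2^N$ action profiles. The goal is a mixed $\eps$-Nash equilibrium of the expected table.

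\begin{theorem}\label{thm:many}
For all $N\ge C$ and $0<\eps<c$, there is such a problem that requires $cN/\eps$ examples.
\end{theorem}

Hoeffding's inequality and a union bound over the table show that $O(N/\eps^2)$ examples suffice. A \emph{correlated} equilibrium takes only $O(\ln(N)/\eps^2)$ examples, by regret minimization as in~\cite{GR} with a fresh example in each round.

\section{On the proof}

The proof has a statistical ingredient and a geometric one. We describe them for constant accuracy.

The statistical ingredient is a path that is easy to see at any fixed place, but whose end cannot be located. Take $W=2^{\Theta(d)}$ disjoint paths of length $W$, called lanes, which are shuffled at random in every layer. The true lane is the one that starts at a known vertex. An example gives the true lane the sign $+1$ and every other lane a random sign. It also erases each layer with probability $1/2$. In expectation the false lanes cancel, and only the true one is left.

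Now take $n\ll d$ examples. There are so many layers that one of them is erased in all the examples, and the learner cannot follow the true lane across it. The learner may try to recognize that lane on the other side by its signs. But there are so many lanes that a large number of false ones received $+1$ in all the examples. It is essential that a sign stays the same along an entire lane, so that following a lane further yields no new evidence. This is Claim~\ref{clm:path}.

The geometric ingredient turns a weighted graph into a vector field. Following~\cite{HPV,Rub}, the path becomes a thin tube, and the field is small only at the end of the tube. We need more than is needed for a query lower bound. The field must be an \emph{affine} function of the edge weights, so that the cancellation survives. It must also be bounded and Lipschitz for each example, with all of its signed and broken lanes. This is Proposition~\ref{prop:core}. The dependence on $\eps$ is then obtained by making informative examples rare, as in~\cite{Fel,ACDFSW}.

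Zero-sum games need a further idea, because our field is not a gradient. We use the pursuit gadget of Bernasconi and Castiglioni~\cite{BC}, which consists of many copies of a hard problem with shifted quadratic terms. We show that it can simulate a non-gradient force in one coordinate. A gadget costs $\Theta(d)$ dimensions, so one for each coordinate would give only a bound of $\sqrt d$. Our field, however, is a gradient in all but two coordinates, and two gadgets are enough.

\section{Preliminaries}

\subsection{Uniform estimation}

The upper bounds come from the following standard argument.

\begin{lemma}\label{lem:uniform}
Let $S\subseteq\cK$ and $g_z:S\to\R^d$. Suppose that $G$ is $L$-Lipschitz, that $\E\|g_z(x)-G(x)\|^2\le\sigma^2$ on $S$, and that $\eps\le\frac12\min\{L,\sigma\}$. From $C\frac{\sigma^2}{\eps^2}(d\ln\frac L\eps+\ln\frac1\delta)$ examples one can compute a map $\hat G$ with finitely many values such that $\sup_S\|\hat G-G\|\le\eps$ with probability at least $1-\delta$.
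\end{lemma}

\begin{proof}
Take an $\frac\eps{2L}$-net of $S$ of size at most $(1+4L/\eps)^d$, and a $\frac12$-net of the dual unit ball of size at most $5^d$. For each $x$ in the first net and $\varphi$ in the second, estimate $\varphi(G(x))$ by the median of means. This estimator has error at most $\eps/8$ with probability $1-\delta'$ from $C\sigma^2\eps^{-2}\ln(2/\delta')$ examples~\cite{LM}. By the union bound, all the estimates are this accurate with probability $1-\delta$.

On this event, for each net point $x$ there is a vector $\hat G(x)$ that agrees with all its estimates to within $\eps/8$. Then $|\varphi(\hat G(x)-G(x))|\le\eps/4$ for every $\varphi$ in the net, so $\|\hat G(x)-G(x)\|\le\eps/2$. Extend $\hat G$ to $S$ using a nearest net point.
\end{proof}

\subsection{Separated segments}

Let $U$ be a normed space of dimension $m\ge2$ with unit ball $B_U$. Call a convex compact set $A\subseteq B_U$ \emph{large} if $\vol(A)\ge3^{-m}\vol(B_U)$. The ball itself is large. In the Euclidean case so is the cube $[-m^{-1/2},m^{-1/2}]^m$, because $\vol(B_U)\le(2\pi e/m)^{m/2}$. From now on, $\rho_0>0$ is a sufficiently small absolute constant.

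\begin{lemma}\label{lem:segments}
Let $A$ be large, let $0<\rho\le\rho_0$, and let $V$ be a set with $|V|\le\rho^{-m/10}$. There are points $a_v\in A$, for $v\in V$, such that
\[
\big\|\lambda(a_v-a_{v'})+(1-\lambda)(a_w-a_{w'})\big\|>3\rho
\]
whenever $\lambda\in[0,1]$, $v\ne v'$, $w\ne w'$ and $(v,w)\ne(w',v')$. In particular, $\|a_v-a_{v'}\|>3\rho$ for $v\neq v'$.
\end{lemma}

\begin{proof}
Choose the points independently and uniformly in $A$. Fix the indices and $\lambda$. We have $v\ne w'$ or $v'\ne w$, so one of the points appears with a total coefficient of absolute value at least $1/2$. Given the other points, the norm is at most $4\rho$ only if this point lies in a certain ball of radius $8\rho$. This has probability at most $(24\rho)^m$.

The norm is $4$-Lipschitz in $\lambda$, so it suffices to exclude this event for a grid of at most $3/\rho$ values of $\lambda$. Since $m\ge2$, the total failure probability is at most
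\[
3\rho^{-1}|V|^4(24\rho)^m\le3\,(24\rho^{1/10})^m<1 .\qedhere
\]
\end{proof}

\subsection{Dilution}\label{sec:dilution}

To \emph{dilute} a problem at rate $p\in(0,1]$, replace each example with probability $1-p$ by a blank one, whose losses or field are zero. This multiplies the population averages by $p$. By Markov's inequality, a learner that uses $n$ diluted examples can be simulated with $\lfloor10pn\rfloor$ original examples, except with probability at most $1/10$.

\section{A vector field with a hidden zero}

Let $U$ be as above. Write the points of $E=\R\times\R\times U$ as $x=(s,r,u)$, and set
\[
|x|=(s^2+r^2+\|u\|^2)^{1/2}.
\]
We use the same notation for the corresponding norm on $\R\times U$. The components of a vector $h\in E$ are $h^1,h^2,h^U$. For a large set $A$, let
\[
\Omega=[-5,5]^2\times2B_U\qquad\text{and}\qquad\Omega_A=[-5,5]^2\times A .
\]
All of our lower bounds are derived from the following proposition.

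\begin{prop}\label{prop:core}
Let $A$ be large and $0<\rho\le\rho_0$. There are a finite set $Z$, maps $h_z:E\to E$, and a randomly chosen distribution $\D$ on $Z$, with the following properties, where $H=\E_{z\sim\D}h_z$.
\begin{enumerate}[(a)]
\item Each $h_z$ is $(C/\rho)$-Lipschitz and $|h_z|\le C$. For every $x$, we have $h_z^U(x)=\theta(u-a)$ for some $a\in A$ and $|\theta|\le2/\rho$.
\item If $U$ is Euclidean, then $h_z$ is twice continuously differentiable, with second derivative of norm at most $C/\rho^2$. Moreover, $u\mapsto h_z^U(s,r,u)$ is a gradient field for all $s,r$.
\item For every outcome of $\D$, we have $x-H(x)\in\Omega$ for $x\in\Omega$, and $x-\rho H(x)\in\Omega_A$ for $x\in\Omega_A$.
\item Suppose that a learner receives $n\le\frac m{50}\ln\frac1\rho$ examples and outputs $k$ points. The probability that one of them satisfies $|H(x)|<\frac13$ is at most $(k+1)\rho^{m/50}$. This probability includes the choice of $\D$.
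\end{enumerate}
\end{prop}

A bound on the success probability for a random $\D$ implies the same bound for some fixed $\D$. We use this below without further comment.

\subsection{The hidden path}

Let $W=\lceil\rho^{-m/25}\rceil$ and $V=\{0,\dots,W\}\times[W]$, so that $|V|\le\rho^{-m/10}$. Let $\pi_1,\dots,\pi_W$ be independent uniform permutations of $[W]$, and let $\pi_0$ be the identity. \emph{Lane $j$} is the directed path through the vertices $(t,\pi_t(j))$ for $t=0,\dots,W$. Lane $1$ starts at $o=(0,1)$ and ends at $v^\star=(W,\pi_W(1))$.

Given the permutations, an example $z\sim\D$ is a weighting of edges, drawn as follows. Set $\omega_1=1$. Choose signs $\omega_2,\dots,\omega_W\in\{\pm1\}$ and masks $\mu_1,\dots,\mu_W\in\{0,2\}$ independently and uniformly. The $t$-th edge of lane $j$ gets the weight $\mu_t\omega_j$, and all other pairs of vertices get weight zero. The example consists of these weights only. Observe that
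\begin{equation}\label{eq:mean}
\E_{z\sim\D}[z]\ \text{ is the indicator of the edges of lane }1 .
\end{equation}

\begin{claim}\label{clm:path}
If a learner receives $n$ examples and outputs at most $k$ vertices, then the probability that one of them is $v^\star$ is at most $k2^n/W+\exp(-W2^{-n})$.
\end{claim}

\begin{proof}
Except with probability $(1-2^{-n})^W\le\exp(-W2^{-n})$, there is a $t$ such that $\mu_t=0$ in all $n$ examples. Condition on the masks and the signs, and fix such a $t$. Let $J\ni1$ be the set of lanes whose sign is $+1$ in all the examples.

Let $\tau$ be a permutation of $[W]$ that fixes every point outside $J$. Replace $\pi_{t'}$ by $\pi_{t'}\circ\tau$ for all $t'\ge t$. This preserves the law of the permutations. It also leaves every example unchanged. Indeed, the edges before step $t$ are untouched, and those of step $t$ have weight zero. After step $t$, we have only exchanged the names of lanes that carry equal weights.

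It follows that the probability that the learner outputs the end of lane $j$ is the same for all $j\in J$. These ends are distinct, so this probability is at most $k/|J|$. Finally, $|J|-1$ is binomial with parameters $W-1$ and $2^{-n}$, which gives $\E[1/|J|]\le2^n/W$.
\end{proof}

\subsection{From weights to vector fields}

Fix points $a_v$ as in Lemma~\ref{lem:segments}. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $y\in\R\times U$, let
\[
\psi(y)=\frac{y}{\sqrt{\rho^2+|y|^2}}
\qquad\text{and}\qquad
\Theta(y)=\chi\big(|y|^2/\rho^2\big)\cdot\big(-2,\psi(y)\big)\in E .
\]
Both maps are bounded and $(C/\rho)$-Lipschitz, and $\Theta(y)=0$ for $|y|\ge\sqrt2\rho$. The map $\Theta$ describes the cross-section of a tube. Let
\[
\nu=\sqrt{s^4+(r+1)^2}-1\qquad\text{and}\qquad\lambda=\chi(r+5/2).
\]
The curve $\nu=0$ is a loop in the $(s,r)$-plane. It crosses the line $s=0$ at $r=0$, where $\lambda=0$, and at $r=-2$, where $\lambda=1$.

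A tube goes once around the loop for each edge. On the right half, its $u$-coordinate rests at a vertex. On the left half, it moves to the next vertex. Formally, let $z$ be any weighting of the edges between consecutive layers of $V$. Let $\win(v)$ and $\wout(v)$ be the total weights entering and leaving $v$, with the convention $\win(o)=1$. Write $e_1=(1,0,0)$. For $s\ge0$, define
\[
h_z(x)=e_1+\sum_{v\in V}\big((1-\lambda)\win(v)+\lambda\,\wout(v)\big)\,\Theta(\nu,u-a_v).
\]
For $s\le0$, define
\[
h_z(x)=e_1+\sum_{(v,w)}z_{vw}\,\Theta\big(\nu,\,u-\lambda a_v-(1-\lambda)a_w\big)+\Theta_o(x),
\]
where
\[
\Theta_o(x)=\chi(-s/2)\,\Theta(r,u-a_o)+\big(1-\chi(-s/2)\big)\big(-2,\psi(r,u-a_o)\big).
\]
The term $\Theta_o$ is a funnel that leads from the half-space $s\le-4$ into the tube of $o$.

The two formulas agree at $s=0$. There, a term other than $e_1$ can be non-zero only if $|r|\le\frac14$ or $|r+2|\le\frac14$. In the first case $\nu=r$ and $\lambda=0$, and both formulas give $e_1+\sum_v\win(v)\Theta(r,u-a_v)$. In the second case $\lambda=1$ and $\Theta_o=0$, and both give $e_1+\sum_v\wout(v)\Theta(\nu,u-a_v)$.

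The map $z\mapsto h_z$ is affine. By~\eqref{eq:mean}, the population field $H$ is therefore the field of the indicator of lane $1$.

\begin{claim}\label{clm:regular}
Let $z$ be an example or the indicator of lane $1$. At each point, at most one term besides $e_1$ is non-zero in the formula for $h_z$. Moreover, properties (a) and (b) hold.
\end{claim}

\begin{proof}
The edges of non-zero weight have distinct tails and distinct heads, and none is the reverse of another. By Lemma~\ref{lem:segments}, the centers in $U$ of two different terms in either sum are more than $3\rho>2\sqrt2\rho$ apart. So at most one term of the sum is non-zero.

If an edge term is non-zero, then $|s|<2$, so $\Theta_o=\Theta(r,u-a_o)$. This vanishes unless $|r|\le\frac14$. In that case $\lambda=0$ and the edge term is centered at $a_w$ with $w\ne o$, so again $\Theta_o=0$.

The terms involving $\nu$ are supported in the annulus $|\nu|<\frac14$, where $\nu$ is smooth with bounded derivatives. Hence every term is bounded by $C$ and is $(C/\rho)$-Lipschitz. At any two points of one half-space, at most two terms besides $e_1$ are non-zero. So $h_z$ is $(C/\rho)$-Lipschitz on each half-space, and hence on $E$. The form of $h_z^U$ follows because all coefficients lie in $[-2,2]$. This proves (a).

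If $U$ is Euclidean, each term is smooth, with second derivative at most $C/\rho^2$. Near $s=0$, the two formulas differ only for $r$ near $0$, and there they differ by $\Theta(\nu,u-a_o)-\Theta(r,u-a_o)$. In that region, $\nu-r$ is $s^4$ times a smooth function. So the first two derivatives agree at $s=0$. Finally, for fixed $s,r$, the $U$-component of each term has the form $\gamma(\|u-a\|^2)(u-a)$ with $\gamma$ smooth. Such a field is a gradient.
\end{proof}

\begin{claim}\label{clm:zero}
If $|H(x)|<\frac13$, then $\|u-a_{v^\star}\|<\sqrt2\rho$. Moreover, property (c) holds.
\end{claim}

\begin{proof}
By Claim~\ref{clm:regular}, either $H(x)=e_1$, or a single further term is non-zero and
\[
H(x)=\big(1-2\alpha,\ \alpha\psi(y)\big)
\]
with $\alpha\in[0,1]$. Here $y$ is the argument of that term. Its $U$-component is $u-a$ for some $a\in A$.

Every vertex of lane $1$ other than $v^\star$ has $\win(v)=\wout(v)=1$. So unless the term is that of the vertex $v^\star$, the condition $|y|\le\rho$ implies $\alpha=1$, and then $|H(x)|\ge1$. If $|y|>\rho$, then
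\[
|H(x)|^2\ge(1-2\alpha)^2+\alpha^2/2\ge1/9 .
\]
This proves the first statement.

For (c), note that $|H^1|,|H^2|\le1$. If $|s|\ge4$, then $H^1=\mathrm{sign}(s)$. If $|r|\ge4$, then $rH^2\ge0$. So the first two coordinates stay in $[-5,5]$ under both maps in (c).

Next, $H^U=\theta(u-a)$ with $0\le\theta\le1/\rho$ and $\theta\|u-a\|\le1$. Thus $u-\rho H^U$ lies on the segment from $u$ to $a$, which proves the statement for $\Omega_A$. If $\theta\le1$, then $u-H^U$ lies on this segment as well. If $\theta>1$, then $u-H^U=a-(\theta-1)(u-a)$ has norm at most $2$.
\end{proof}

\subsection{Putting it together}

It remains to prove (d). Replace each output point $(s,r,u)$ by a vertex $v$ for which $a_v$ is nearest to $u$. By Claim~\ref{clm:zero} and Lemma~\ref{lem:segments}, a point with $|H(x)|<\frac13$ is replaced by $v^\star$. Since $2^n\le\rho^{-m/50}\le\sqrt W$, Claim~\ref{clm:path} bounds the probability of this event by
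\[
\frac k{\sqrt W}+e^{-\sqrt W}\le(k+1)\rho^{m/50}.
\]
Proposition~\ref{prop:core} follows.\qed

\section{General norms}

We now prove Theorem~\ref{thm:general} and Theorem~\ref{thm:convex}.

\subsection{Moving to the unit ball}

\begin{claim}\label{clm:ball}
For every norm on $\R^d$ with $d\ge4$ and every $0<\rho\le\rho_0$, there are maps $g_z:\cK\to\R^d$ and a random $\D$ with the following properties. Each $g_z$ is bounded by $C$ and is $(C/\rho)$-Lipschitz, and $x-G(x)\in\cK$ for all $x\in\cK$. A learner with $n\le\frac d{100}\ln\frac1\rho$ examples finds a point with $\|G(x)\|\le\frac1{400}$ with probability at most $\frac1{10}$.
\end{claim}

\begin{proof}
Choose a unit vector $x_1$ and a functional of norm one that equals $1$ on it. Inside the kernel of this functional, choose a unit vector $x_2$ and a functional in the same way. Let $U$ be the kernel of the latter, so $m=d-2\ge d/2$. Writing $x=sx_1+rx_2+u$ identifies $\R^d$ with $E$. We have $|s|\le\|x\|$, $|r|\le2\|x\|$ and $\|u\|\le4\|x\|$. Hence
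\[
\tfrac12\|x\|\le|x|\le5\|x\|\qquad\text{and}\qquad\Omega\subseteq12\,\cK .
\]
Let $\Pi:E\to\Omega$ clip $s$ and $r$ and retract $u$ radially. It is $2$-Lipschitz for $|\cdot|$ and is the identity on $\Omega$. Apply Proposition~\ref{prop:core} with $A=B_U$, and set
\[
g_z(x)=x-\tfrac1{12}\big(\xi-h_z(\xi)\big),\qquad\text{where }\xi=\Pi(12x).
\]
The bounds on $g_z$ follow from (a). By (c), we have $\xi-H(\xi)\in\Omega$, and so $x-G(x)\in\cK$. The same inclusion gives
\[
|H(\xi)|=\big|\Pi(12x)-\Pi(\xi-H(\xi))\big|\le24\,|G(x)|\le120\,\|G(x)\| .
\]
Thus $\|G(x)\|\le\frac1{400}$ implies $|H(\xi)|<\frac13$, and (d) applies with $k=1$.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For the upper bound, apply Lemma~\ref{lem:uniform} with accuracy $\eps/2$ and output a minimizer $\hat x$ of $\|\hat G\|$. Since $G$ has a zero, $\|G(\hat x)\|\le\eps$.

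For the lower bound, let $\eta=400\eps\le1$. For a sufficiently large absolute constant $C_1$, let
\[
\rho=C_1\eps/L\qquad\text{and}\qquad p=C_1\eps^2/\sigma^2 .
\]
If the constant $c$ in the theorem is small enough, then $\rho\le\rho_0$, $p\le\frac12$ and $\ln\frac1\rho\ge\frac12\ln\frac L\eps$.

Multiply the maps of Claim~\ref{clm:ball} by $\eta/p$ and dilute at rate $p$. The population map becomes $\eta G$. It is $L$-Lipschitz, and $x-\eta G(x)\in\cK$ by convexity. The variance is at most $C\eta^2/p\le\sigma^2$. So the distribution is admissible, and success means $\|G(x)\|\le\frac1{400}$.

By Section~\ref{sec:dilution}, a learner with $n\le\frac d{1000p}\ln\frac1\rho$ succeeds with probability at most $1/5$. This gives the first term. For the second, all the examples are blank with probability $(1-p)^n\ge4^{-pn}$. In that case the learner fails with probability at least $9/10$. Hence $\delta\ge\frac9{10}4^{-pn}$, and $n\ge\frac cp\ln\frac1\delta$.
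\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We use an imitation game~\cite{MT}. Apply Claim~\ref{clm:ball} to the Euclidean norm with $\rho=\rho_0$, and let
\[
f_z^1(x,y)=c_1\|x-y\|_2^2\qquad\text{and}\qquad f_z^2(x,y)=c_1\|y-x+g_z(x)\|_2^2 .
\]
For a small absolute constant $c_1$, these losses have the stated properties. The function $F^2$ is the sum of $c_1\|y-x+G(x)\|_2^2$ and a function of $x$ alone, and $x-G(x)\in\cB$.

Dilute at rate $p=800^2\eps/c_1$. At an $\eps$-Nash equilibrium of the diluted game, both $\|x-y\|_2$ and $\|y-x+G(x)\|_2$ are at most $\frac1{800}$. So $\|G(x)\|_2\le\frac1{400}$. With $n\le cd/\eps$ examples, this has probability at most $1/5$.
\end{proof}

\section{Zero-sum games}

Here we prove Theorem~\ref{thm:minmax}. Apply Proposition~\ref{prop:core} with $U$ Euclidean, $A=B_U$ and $\rho=\rho_0$. Let $R$ be a large integer. Until $R$ is fixed, the constants $c,C$ do not depend on it.

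\subsection{The game}

By (b), the function
\[
\Psi_z(s,r,u)=\int_0^1\ip{h_z^U(s,r,tu)}{u}\,dt
\]
satisfies $\nabla_u\Psi_z=h_z^U$. It is bounded by $C$ on $\Omega$, and so are its first two derivatives. Let $\Psi=\E\Psi_z$.

The minimizing player chooses $\xi=(\xi_1,\xi_2,u)\in\Omega$ and points $x_{qi}\in\Omega$, for $q\in\{1,2\}$ and integers $|i|\le R$. The maximizing player chooses points $y_{qi}\in\Omega$. Write $\Delta_{qi}=x_{qi}-y_{qi}$ and $M_{qi}=R\xi_q/5-i$. Define
\[
\phi_{qi}=(-1)^i\ip{H(x_{qi})}{\Delta_{qi}}+M_{qi}|\Delta_{qi}|^2,
\qquad S_q=\sum_i\phi_{qi},
\qquad \Sigma_q=\sum_i|\Delta_{qi}|^2 .
\]
The first term of $\phi_{qi}$ goes back to~\cite{DSZ}, and the shifted quadratic terms to~\cite{BC}. The population loss is
\[
F=R^{-1/4}\,\Psi(\xi)+\frac1R\sum_{q=1}^2H^q(\xi)^3\,S_q .
\]

Both domains are products. The gap of $F$ is therefore a sum of non-negative contributions, one from each of $\xi_1,\xi_2,u$ and one from each pair $(x_{qi},y_{qi})$. For the next two claims, fix a point such that
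\begin{equation}\label{eq:assume}
\gap_F\le R^{-5}\qquad\text{and}\qquad|H(y_{qi})|\ge\tfrac13\ \text{ for all }q,i .
\end{equation}
The first claim says that $S_q/R$ is small, while its derivative in $\xi_q$, which is $\Sigma_q/5$, is bounded away from zero.

\begin{claim}\label{clm:gadget}
If $R$ is large enough and $|H^q(\xi)|\ge1/R$, then $|S_q|\le C\sqrt R$ and $\Sigma_q\ge c$.
\end{claim}

\begin{proof}
Let $\zeta=\mathrm{sign}\,H^q(\xi)$. Let $\kappa_i$ be the gap of $\zeta\phi_{qi}$, viewed as a game in $(x_{qi},y_{qi})\in\Omega\times\Omega$. This pair contributes $|H^q(\xi)|^3\kappa_i/R$ to $\gap_F$. Hence $\sum_i\kappa_i\le1/R$.

Fix $i$ and drop the indices. Let $b=\zeta\big((-1)^iH(x)+2M\Delta\big)$. Then
\[
-\nabla_y(\zeta\phi)=b\qquad\text{and}\qquad|\nabla_x(\zeta\phi)-b|\le C|\Delta| .
\]
The deviation $y'=x$ gives $-\ip b\Delta\le\kappa$. The deviation $x'=y$ gives $\ip b\Delta\le\kappa+C|\Delta|^2$. Since $|H|,|\Delta|\le C$, we get
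\[
|M|\,|\Delta|^2\le\kappa+C|\Delta| .
\]
Consequently $|\phi|\le\kappa+C|\Delta|$ and $|\Delta|\le C(1+|M|)^{-1/2}$. The $2R+1$ values $M_{qi}$ are spaced one apart, so summing over $i$ gives $|S_q|\le C\sqrt R$.

For the second bound, choose $i$ with $|M_{qi}|\le1$ and $\zeta(-1)^i=1$. It exists because $R\xi_q/5$ lies between two consecutive integers in $[-R,R]$. For this $i$, we have $|b-H(y)|\le C|\Delta|$. The deviation $y'=y-H(y)$ is feasible by (c), and it gives $\ip b{H(y)}\le\kappa$. By~\eqref{eq:assume},
\[
\tfrac19\le|H(y)|^2\le\tfrac1R+C|\Delta| .
\]
So $|\Delta|\ge c$.
\end{proof}

\begin{claim}\label{clm:outer}
If $R$ is large enough, then $|H(\xi)|<\frac13$.
\end{claim}

\begin{proof}
All values of $H$ in this proof are taken at $\xi$. For both $q$, we have $(H^q)^2|S_q|\le C\sqrt R$. If $|H^q|\ge1/R$, this follows from Claim~\ref{clm:gadget}. Otherwise it follows from the trivial bound $|S_q|\le CR^2$. Hence differentiating the factors $(H^q)^3$ contributes little, and
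\[
\nabla_\xi F=R^{-1/4}\nabla\Psi+\tfrac15\big((H^1)^3\Sigma_1,\ (H^2)^3\Sigma_2,\ 0\big)+e,
\qquad\text{with }|e|\le CR^{-1/2}.
\]

By (c) and the product structure of $\Omega$, each of the deviations $u'=u-H^U$ and $\xi_q'=\xi_q-H^q$ is feasible on its own. Since $\nabla_u\Psi=H^U$, the first gives
\[
R^{-1/4}\|H^U\|^2\le CR^{-1/2}.
\]
The second gives $(H^q)^4\Sigma_q\le CR^{-1/4}$. By Claim~\ref{clm:gadget}, either $|H^q|<1/R$ or $|H^q|\le CR^{-1/16}$. Altogether, $|H(\xi)|\le CR^{-1/16}$.
\end{proof}

\subsection{Putting it together}

Fix $R$ to be an absolute constant for which both claims hold. At any point with gap at most $R^{-5}$, one of the $4R+3$ points $\xi$ and $y_{qi}$ satisfies $|H|<\frac13$.

An example of the game consists of four independent examples $z_1,\dots,z_4$ from $\D$. Its loss is obtained from the formula for $F$ by replacing $(H^q)^3$ with $h^q_{z_1}h^q_{z_2}h^q_{z_3}$, replacing $H$ with $h_{z_4}$ inside $S_q$, and replacing $\Psi$ with $\Psi_{z_4}$. The expectation of this loss is $F$. By (a) and (b), the loss and its first two derivatives are bounded by an absolute constant. By (d), for $m\ge C$, a learner with at most $cm$ such examples finds a point with gap at most $R^{-5}$ with probability at most $1/10$.

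Each player has $O(m)$ coordinates and a domain of radius $O(1)$. Take $m=\lfloor cd\rfloor$, and rescale the domains and the losses by absolute constants. We obtain sets $X,Y\subseteq\cB$ and regular losses for which the same hardness holds at some absolute accuracy $c_2$.

Diluting at rate $p=\eps/c_2$ proves the first lower bound. For the second, multiply the losses by $c_2/\eps$ and dilute at rate $p=(\eps/c_2)^2$. The population loss is then multiplied by $\eps/c_2$, and the gradient has second moment at most $1$.

For the upper bound, apply Lemma~\ref{lem:uniform} to $\nabla f_z$ on $X\times Y$, after rescaling this set into the unit ball of $\R^{2d}$. With accuracy $c\eps$, this estimates $\gap_F$ everywhere to within $\eps/2$. Output any point whose estimated gap is at most $\eps/2$. Such a point exists because an exact equilibrium does.\qed

\section{Many players}

Finally, we prove Theorem~\ref{thm:many}. As is usual in such reductions~\cite{Bab,Rub}, each coordinate is controlled by its own players.

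Apply Proposition~\ref{prop:core} with $U$ Euclidean, $A=[-m^{-1/2},m^{-1/2}]^m$ and $\rho=\rho_0$. Then $\Omega_A=\prod_{q=1}^{m+2}[-\ell_q,\ell_q]$ with $\sum_q\ell_q^2=51$. By (a), the $q$-th coordinate of $h_z$ satisfies $|h_z^q|\le C\ell_q$ on $\Omega_A$.

Let $k$ be a large integer. There is a player $(q,j)$ for each $q\in[m+2]$ and $j\in[k]$, with action $b_{qj}\in\{\pm1\}$. A profile $b$ determines the point $x(b)\in\Omega_A$ with coordinates $x(b)_q=\frac{\ell_q}k\sum_jb_{qj}$. In example $z$, the loss of player $(q,j)$ is
\[
b_{qj}\,h_z^q(x(b))/\ell_q ,
\]
which is bounded by $C$.

Let $b$ be drawn from a mixed $\frac1k$-Nash equilibrium. Let $\bar x=\E x(b)$ and $\bar H=\E H(x(b))$. Changing $b_{qj}$ moves $x(b)$ by $2\ell_q/k$, and so changes $H^q(x(b))/\ell_q$ by at most $C/k$. The expected loss of player $(q,j)$ for playing $\pm1$ is therefore within $C/k$ of $\pm\bar H^q/\ell_q$. The equilibrium condition gives
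\[
\big(\E[b_{qj}]\,\bar H^q+|\bar H^q|\big)/\ell_q\le C/k .
\]
Multiplying by $\ell_q^2/k$ and summing over the players, we obtain
\[
\max_{x'\in\Omega_A}\ip{\bar H}{\bar x-x'}\le C/k .
\]

The actions are independent, so $\E|x(b)-\bar x|^2\le51/k$. Hence $|\bar H-H(\bar x)|\le C/\sqrt k$. Take $x'=\bar x-\rho_0H(\bar x)$, which is feasible by (c). It follows that
\[
|H(\bar x)|^2\le C/\sqrt k<1/9
\]
once $k$ is a sufficiently large absolute constant.

The point $\bar x$ is determined by the learner's output. By (d), for $m\ge C$, a learner with at most $cm$ examples finds such an equilibrium with probability at most $1/10$. Take $m=\lfloor N/k\rfloor-2$, and give any remaining players zero loss. Rescale the losses into $[-1,1]$ and dilute at rate $p=C\eps$. This proves Theorem~\ref{thm:many}.\qed

\end{document}
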